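# Global Convergence Guarantees for Weight-Normalized Residual Networks from Almost Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that gradient descent fits a deep nonlinear network usually need a special initialization or an unverified condition on the trajectory. We show that weight normalization (WeightNorm) with skip connections removes both needs. We study smooth residual networks of any depth with fixed gains, trained on $n$ linearly independent inputs at a width linear in $n$. If the product of the input and output gains exceeds an explicit threshold, the Hessian of the square loss $\math cal L$ has an eigenvalue at most $-\sqrt{\mathcal L}$ at every normalized parameter. As a consequence, gradient descent with a small learning rate converges to zero loss from almost every initialization. With an arbitrarily small random perturbation of the updates, the loss tends to zero from every initialization and at every learning rate, and reaches $\epsilon$ in $\tilde{\mathcal O}(\epsilon^{-2})$ steps. Without skip connections the convergence theorem is false at every depth and width. For arbitrary data, we bound the test error of the trained network, again with no special initialization.

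## 1 Introduction

WeightNorm (Salimans and Kingma, 2016) writes each weight vector as a gain times a unit vector. Its inventors observed that this makes training very robust to the learning rate: when the rate is too large, the raw weights grow until the effective step is small enough. Arora et al. (2019) proved that this mechanism drives the gradient to zero. Their result does not say whether the network ends up fitting the data.

Cisneros-Velarde et al. (2024) took up that question for deep WeightNorm networks with smooth activations and fixed gains. They proved that a step of gradient descent (GD) contracts the excess loss whenever a restricted strong convexity parameter is positive. This requires a lower bound on $\|\nabla\mathcal L\|^2/\mathcal L$ at the current iterate. The possibility of stalling at a bad critical point is therefore excluded by assumption. Here we prove a guarantee whose hypotheses can all be checked before training.

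Our first contribution (Section 4) describes the whole loss landscape. A normalized matrix can have a large spectral norm, so a residual block can be singular and backpropagation can vanish. However, its Frobenius norm is fixed, so the block can be singular in only a few directions. We use the remaining directions to construct negative curvature wherever the loss is positive. With the hidden-layer scaling of Cisneros-Velarde et al., width $n+L+4$ suffices at depth $L$. We also show that their network, which has no skip connections, has bad local minima that trap GD.

Our second contribution (Section 5) is global convergence. GD reaches zero loss from almost every initialization. If the updates are perturbed by noise of arbitrarily small total size, the same holds for every initialization and every learning rate, with an iteration bound that is polylogarithmic in the inverse noise level. All layers are trained, and the features may change by any amount. We know of no earlier guarantee of either kind for deep nonlinear networks.

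Our third contribution (Section 6) drops linear independence. For any bounded data distribution, the trained network predicts nearly as well as the best linear predictor of moderate norm.

## 2 Related work

**WeightNorm and other normalizations.** Dukler et al. (2020) prove global convergence for two-layer ReLU WeightNorm networks near a random initialization. Arpit et al. (2019) initialize WeightNorm residual networks by scaling each branch by the inverse square root of the depth. Lemma 5.1 below adapts the argument of Arora et al. (2019) to perturbed updates.

**Training guarantees for deep networks.** Kernel-type analyses keep the weights in a good region around a suitable initialization (Allen-Zhu et al., 2019; Du et al., 2019; Nguyen and Mondelli, 2020). Chizat and Bach (2018) allow feature learning, but work at infinite width and assume that the flow converges. Chen et al. (2022) obtain a rate when one hidden layer is trained. Recent work outside the kernel regime includes Wang (2026) and, with injected Gaussian noise, Tsipory et al. (2026). We use the saddle avoidance arguments of Lee et al. (2016), Panageas and Piliouras (2017) and Jin et al. (2017), and the convergence argument of Absil et al. (2005).

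**Loss landscapes.** The closest result is that of Nguyen and Hein (2017). They show that a critical point is optimal if some layer has independent features and the later weight matrices have full rank. We need no condition on the weights. Wide smooth networks can have bad local minima in general (Ding et al., 2022). Shamir (2018) shows that local minima of a single residual unit are no worse than linear predictors, and Yun et al. (2019) treat several blocks under geometric conditions on the critical point. From Shamir we take the idea of pairing a nearly flat direction with a mixed second derivative. Averaging over directions, as in Theorem 4.2, was used for low-rank semidefinite programs by Mei et al. (2017).

## 3 Problem setup: residual networks with WeightNorm

Given examples $(x_i,y_i)$, $i\in[n]$, we minimize
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta;x_i)-y_i\big)^2 .$$
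The network has width $m$ and $L$ residual blocks:
$$
\alpha^{(0)}=\gamma\,\hat Ux,\qquad
\alpha^{(l)}=\alpha^{(l-1)}+\phi\big(g_l\hat W^{(l)}\alpha^{(l-1)}\big),\qquad
f(\theta;x)=G\,\hat v^\top\alpha^{(L)} .\tag{1}
$$
Here $\hat W^{(l)}$ is the matrix $W^{(l)}\in\mathbb R^{m\times m}$ with each row divided by its Euclidean norm. The input layer $U\in\mathbb R^{m\times d}$ is normalized as a single vector, $\hat U=U/\|U\|_F$. The vector $\hat v$ consists of the first $m$ entries of $v/\|v\|$, where $v\in\mathbb R^m$ or $v\in\mathbb R^{m+1}$. The theorems hold for both choices. In the second, the *idle coordinate* lets the output weights $G\hat v$ range over the whole ball of radius $G$, so a large $G$ does not force a large initialization.

The gains $\gamma,g_l,G>0$ are fixed, as in Cisneros-Velarde et al. (2024), who take $g_l=1/\sqrt m$. We set $\Gamma=\gamma G$.

**Assumption 1 (Activation function).** $\phi$ is real analytic, $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.

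**Assumption 2 (Data).** $\|x_i\|=1$ and $|y_i|\le1$ for all $i$.

Both assumptions hold throughout. The first covers tanh, sigmoid, softplus and sine.

The parameter $\theta\in\mathbb R^p$ consists of $N=mL+2$ nonzero *weight vectors* $\theta_k$: the matrix $U$, the rows of the $W^{(l)}$, and $v$. We write $\underline w(\theta)$ and $\overline w(\theta)$ for the smallest and largest of their norms, and $\hat\theta$ for the normalized parameter. The loss is invariant under positive rescaling of each $\theta_k$. Hence
$$
\theta_k^\top\nabla_k\mathcal L(\theta)=0,\qquad
\mathcal L(\theta+h)=\mathcal L\big(\hat\theta+(h_k/\|\theta_k\|)_{k}\big).\tag{2}
$$
Let $\beta\ge1$ bound $\mathcal L$ and the operator norms of its first three derivatives on the compact set of normalized parameters.

Finally, $F_l=g_l\sqrt m$ is the Frobenius norm of $g_l\hat W^{(l)}$, and
$$
q=\sum_{l=1}^L F_l^2,\qquad \Pi=\prod_{l=1}^L(1+F_l),\qquad M=\Pi+\frac{\gamma\beta_\phi\, q\,\Pi^2}{\sqrt m}.
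$$

## 4 Characterizing the curvature of the WeightNorm loss

Let $T$ be the map $\alpha^{(0)}\mapsto\alpha^{(L)}$ and $J$ its Jacobian. The proofs for this section are in Appendices A and C.

**Lemma 4.1 (WeightNorm preserves rank).** For all weights, at every point, and for every $\kappa\in(0,1)$, there is a subspace $Z\subset\mathbb R^m$ of codimension at most $q/\kappa^2$ such that
$$\|Jb\|\ge(1-\kappa)^L\|b\|\qquad\text{for all } b\in Z .$$
Moreover, $\|J\|\le\Pi$, $\|J-I\|_F\le\Pi$, and $\|D^2T[b,b]\|\le\beta_\phi q\Pi^2/\sqrt m$ for every unit vector $b$.

**Assumption 3 (Interpolation regime).** The Gram matrix $(x_i^\top x_j)_{i,j}$ has smallest eigenvalue $\lambda_0>0$. The width satisfies $m>n+3+q$. The gains satisfy
$$
\Gamma\ \ge\ \Gamma_0:=\frac{2n^2M}{\lambda_0\sigma^2},\qquad\text{where }\ \sigma=\Big(1-\sqrt{\tfrac{q}{m-n-3}}\Big)^L .
$$

**Theorem 4.1 (Negative curvature everywhere).** Under Assumption 3, every $\theta$ satisfies
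$$
\lambda_{\min}\big(\nabla^2\mathcal L(\theta)\big)\ \le\ -\frac{\Gamma}{\Gamma_0}\cdot\frac{\sqrt{\mathcal L(\theta)}}{\overline w(\theta)^2}.\tag{3}
$$
In particular, every local minimum has zero loss.

**Remark 4.1 (Width and gains).** For $g_l=1/\sqrt m$, the width condition is $m\ge n+L+4$. If also $\gamma=\sqrt m$ and $m\ge n+3+4L^3$, then
$$\Gamma_0\le 8n^2(2^L+\beta_\phi L4^L)/\lambda_0 .$$
This bound does not depend on $m$, so the mean-field scaling $G\propto1/\sqrt m$ is allowed.

For $g_l=c/\sqrt L$ with $c<1$, which is the scaling of Arpit et al. (2019) up to a constant, the width condition is $m>(n+3)/(1-c^2)$. Spectral norms can then reach $c\sqrt{m/L}$, and $\Gamma_0$ is correspondingly large. ∎

**Remark 4.2 (The constant in $\sum_l g_l^2<1$ is sharp).** Take $\phi=\tanh$, $g_l=1/\sqrt L$ and $d>n$. Let $m$ be a power of two divisible by $L$. Splitting a Hadamard basis into $L$ equal parts gives orthogonal projections $P_l$ with diagonal entries $1/L$ and sum $I$. Put $g_l\hat W^{(l)}=-P_l$, choose $\hat U$ with $\hat Ux_i=0$ for all $i$, and use the idle coordinate to set $\hat v=0$.

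Then $J=\prod_l(I-P_l)=0$, and each $f(\cdot\,;x_i)$ vanishes together with its first two derivatives. So (3) fails for nonzero labels, whatever $\Gamma$ is. ∎

**Remark 4.3 (Other data and architectures).** Any $n$ distinct inputs become independent unit vectors, almost surely, under the fixed map $x\mapsto n^{-1/2}(\cos\omega_k^\top x,\sin\omega_k^\top x)_{k\le n}$ with Gaussian $\omega_k$. Indeed, $\det(e^{\mathrm i\omega_k^\top x_j})$ is analytic in the frequencies. It is a nonzero Vandermonde determinant when $\omega_k=k\omega$ for a suitable $\omega$.

Theorem 4.1 and Section 5 also hold, with other constants $\sigma$ and $M$, for feedforward layers $\alpha^{(l)}=\phi((Q_l+g_l\hat W^{(l)})\alpha^{(l-1)})$ with fixed orthogonal $Q_l$ and $\phi'>0$. The proof is the same, because $\phi'$ is bounded below on the compact range of the pre-activations. The case $Q_l=I$ is a fixed-gain DiracNet (Zagoruyko and Komodakis, 2017). ∎

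The next result does not use Assumption 3 and allows $n$ to exceed both $m$ and $d$.

**Theorem 4.2 (Arbitrary data).** Suppose $\phi(0)=0$, $\Gamma\ge1$ and $m\ge16\Gamma^2\Pi^2$. If $\nabla^2\mathcal L(\theta)\succeq0$, then
$$
\mathcal L(\theta)\le\min_{u\in\mathbb R^d}\Big\{\frac1n\sum_{i=1}^n(u^\top x_i-y_i)^2+\frac{2M}{\Gamma}\|u\|^2\Big\}+\frac{32\Gamma^2\Pi^2}{m}.\tag{4}
$$

Normalization alone does not give such a landscape.

**Proposition 4.1 (Failure without skip connections).** Let $\phi$ be positive and strictly increasing, and let $L\ge1$ and $m\ge2$. Take two orthonormal inputs with labels $(1,0)$. Consider either of these networks:

- (a) the network of Cisneros-Velarde et al. (2024), with $\alpha^{(0)}=x$, $\alpha^{(l)}=\phi(\hat W^{(l)}\alpha^{(l-1)}/\sqrt m)$ and $f=v^\top\alpha^{(L)}$;
- (b) network (1) with its skip connections deleted, an idle coordinate, and any sufficiently large $G$.

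Zero loss is attainable, but there is a local minimum $\theta^*$ with $\mathcal L(\theta^*)>0$. For each sufficiently small learning rate, there is a nonempty open set of initializations from which GD never goes below $\mathcal L(\theta^*)$.

## 5 Optimization guarantees for WeightNorm

We consider the iteration
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)+\xi_t\tag{5}$$
with a constant learning rate $\eta>0$. GD is the case $\xi_t=0$. The proofs are in Appendix B.

**Lemma 5.1 (Stability at every learning rate).** Let $\eta>0$ and $\sum_t\|\xi_t\|\le w:=\underline w(\theta_0)/2$. Then $\mathcal L(\theta_t)$ converges, and
$$
w\le\underline w(\theta_t)\le\overline w(\theta_t)\le R,\qquad \sum_{t\ge0}\|\theta_{t+1}-\theta_t\|^2\le E .
$$
The constants $R$ and $E$ are polynomials in $\eta,\beta,N,1/w$ and $\overline w(\theta_0)$.

**Theorem 5.1 (Global convergence from almost every initialization).** For every $\eta>0$ and Lebesgue-almost every $\theta_0$ with $\eta\le\underline w(\theta_0)^2/\beta$, GD converges to a point $\theta^*$ with $\nabla^2\mathcal L(\theta^*)\succeq0$. Under Assumption 3,
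$$\mathcal L(\theta^*)=0\qquad\text{and}\qquad\mathcal L(\theta_t)=\mathcal O(1/t),$$
with a constant that depends on the trajectory.

**Theorem 5.2 (Every initialization and every learning rate).** Fix any $\theta_0$, any $\eta>0$ and any $0<\zeta\le\min\{1,\underline w(\theta_0)/2\}$. Let the $\xi_t$ be independent, with $\xi_t$ uniform on the ball of radius $\zeta/(2(t+1)^2)$.

Almost surely, the iterates have a cluster point $\theta^*$ with $\nabla^2\mathcal L(\theta^*)\succeq0$, and $\mathcal L(\theta_t)\to\mathcal L(\theta^*)$.

Under Assumption 3, $\mathcal L(\theta_t)\to0$ almost surely. Moreover, for $\epsilon,\delta\in(0,1)$, with probability at least $1-\delta$ we have $\mathcal L(\theta_t)\le\epsilon$ for some
$$
t\le\frac{C}{\epsilon^2}\log^4\frac{2}{\zeta\epsilon\delta}.
$$
The constant $C$ depends only on $\eta,\beta,p,\underline w(\theta_0)$ and $\overline w(\theta_0)$.

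**Remark 5.1 (Comparison with kernel-type guarantees).** The iteration bound is uniform over all initial directions. These can include points where every feature and the entire tangent kernel vanish, such as $\hat Ux_i=0$ and $\hat v=0$ with $\phi(0)=0$. No argument that keeps the kernel near its initial value applies there. ∎

## 6 Generalization guarantees for WeightNorm

Let the examples be i.i.d. from a distribution $\mathcal D$ with $\|x\|=1$ and $|y|\le1$. Write $\mathcal L_{\mathcal D}(h)=\mathbb E(h(x)-y)^2$, and let $\bar f_t$ be $f(\theta_t;\cdot)$ clipped to $[-1,1]$. The proof of the next result is in Appendix D.

**Theorem 6.1 (Test error of the trained network).** Suppose $\phi(0)=0$, $\Gamma\ge1$ and $m\ge16\Gamma^2\Pi^2$. Fix $u\in\mathbb R^d$. With probability at least $1-\delta$ over the sample,
$$
\limsup_{t\to\infty}\mathcal L_{\mathcal D}(\bar f_t)\le\mathcal L_{\mathcal D}(u^\top x)+\frac{2M\|u\|^2}{\Gamma}+\frac{32\Gamma^2\Pi^2}{m}+\frac{8\Gamma\Pi^2}{\sqrt n}+\big(4+(1+\|u\|)^2\big)\sqrt{\frac{\log(2/\delta)}{2n}} .
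$$
This holds for almost every initialization in Theorem 5.1, and almost surely in Theorem 5.2.

**Remark 6.1 (Rate).** Fix $L$ and take $g_l=1/\sqrt m$, $\gamma=\sqrt m$, $\Gamma=n^{1/4}$ and $m\ge16\Pi^2n^{3/4}$. The excess over the linear predictor is then $\mathcal O(n^{-1/4})$, with no dependence on the dimension, the width or the learning rate. ∎

## 7 Conclusion

WeightNorm makes the effective parameter space compact, limits the rank that a residual block can lose, and bounds the total squared motion at any learning rate. Together these facts give global convergence with no special initialization.

The results have limits. Exact interpolation needs independent inputs, or a fixed feature map that provides them. The threshold $\Gamma_0$ can be exponential in the depth. At large learning rates we use a small perturbation, and we do not know whether it can be removed. The test error is compared only with linear predictors.

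## A Curvature of the loss

### A.1 Proof of Lemma 4.1

Block $l$ has Jacobian $I+A_l$, where $A_l=\operatorname{diag}(\phi')\,g_l\hat W^{(l)}$ and $\|A_l\|_F\le F_l$. At most $F_l^2/\kappa^2$ singular values of $A_l$ exceed $\kappa$. So there is a subspace $Z_l$ of codimension at most $F_l^2/\kappa^2$ on which $\|(I+A_l)b\|\ge(1-\kappa)\|b\|$.

Put $J^{(0)}=I$ and $J^{(l)}=(I+A_l)J^{(l-1)}$, and define
$$Z=\{b:\ J^{(l-1)}b\in Z_l\text{ for all }l\}.$$
Taking a preimage does not increase codimension, so $Z$ has codimension at most $q/\kappa^2$. Multiplying the $L$ inequalities gives the lower bound on $\|Jb\|$.

Expanding the product gives $\|J\|\le\Pi$ and $\|J-I\|_F\le\Pi-1$.

Each coordinate of the second derivative of block $l$ in a direction $h$ is at most $\beta_\phi g_l^2\|h\|^2$ in absolute value. Its norm is thus at most $\beta_\phi F_l^2\|h\|^2/\sqrt m$. In the chain rule for $D^2T[b,b]$, this term is evaluated at $h=J^{(l-1)}b$ and multiplied by the later Jacobians. It contributes at most $\beta_\phi F_l^2\Pi^2/\sqrt m$. Summing over $l$ finishes the proof. ∎

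### A.2 A family of directions

Fix a normalized parameter. Write $f_i$, $\alpha_i$, $J_i$ and $D^2T_i$ for $f$, $\alpha^{(L)}$, $J$ and $D^2T$ at the input $x_i$. Put $r_i=f_i-y_i$.

Take $s\in[0,1]$ and unit vectors $a,b\in\mathbb R^m$, $z\in\mathbb R^d$ with
$$a\perp\hat v,\qquad b\perp\hat Uz.\tag{6}$$
Move $v$ in the direction $a$ and $U$ in the direction $s\,bz^\top$, and leave the other weights fixed. This direction has squared norm $1+s^2\le2$. By (6), the normalized weights along the line are
$$\frac{\hat v+ta}{\sqrt{1+t^2}},\qquad\frac{\hat U+ts\,bz^\top}{\sqrt{1+t^2s^2}} .$$
Differentiating at $t=0$ gives
$$
\begin{aligned}
f_i'&=G\,a^\top\alpha_i+s\Gamma(z^\top x_i)\,\hat v^\top J_ib,\\
f_i''&=-f_i+2s\Gamma(z^\top x_i)\,a^\top J_ib+s^2\Gamma c_i,
\end{aligned}\tag{7}
$$
where
$$c_i=\gamma(z^\top x_i)^2\,\hat v^\top D^2T_i[b,b]-\hat v^\top J_i\hat Ux_i .$$
Lemma 4.1 gives $|c_i|\le M$. The second derivative of the loss along the line is
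$$\mathcal L''=\frac2n\sum_i\big(f_i'^2+r_if_i''\big).\tag{8}$$

### A.3 Proof of Theorem 4.1

By (2), it suffices to treat normalized $\theta$. Relabel the examples so that $|r_1|=\max_i|r_i|$. Then $|r_1|\ge\sqrt{\mathcal L}$.

Let $z$ be the unit vector along the component of $x_1$ orthogonal to $x_2,\dots,x_n$. That component is a combination of the inputs in which $x_1$ has coefficient one, so its norm is at least $\sqrt{\lambda_0}$. Thus $z^\top x_1\ge\sqrt{\lambda_0}$, and $z^\top x_i=0$ for $i\ne1$.

Apply Lemma 4.1 to $J_1$ with $\kappa^2=q/(m-n-3)$. The resulting subspace $Z$ has dimension at least $n+3$. It therefore contains a unit vector $b$ satisfying the $n+2$ linear conditions
$$b\perp\hat Uz,\qquad J_1b\perp\hat v,\qquad J_1b\perp\alpha_i\quad(i\in[n]).$$
We have $\|J_1b\|\ge\sigma$. Put $a=\pm J_1b/\|J_1b\|$, with the sign chosen so that $r_1a^\top J_1b\le-\sigma|r_1|$. Then (6) holds, and (7) gives $f_i'=0$ for every $i$.

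Next, $-\sum_ir_if_i=-\sum_ir_i^2-\sum_ir_iy_i\le n|r_1|$. Equations (7) and (8) give
$$
\frac n2\mathcal L''\le|r_1|\big(n-2s\Gamma\sigma\sqrt{\lambda_0}+s^2\Gamma nM\big).
$$
Choose $s=\sigma\sqrt{\lambda_0}/(nM)$, which is at most $1$. The bracket equals $n-2n\Gamma/\Gamma_0$, and this is at most $-n\Gamma/\Gamma_0$. Hence
$$\mathcal L''\le-2(\Gamma/\Gamma_0)\sqrt{\mathcal L}.$$
The direction has squared norm at most $2$, which proves (3). ∎

### A.4 Proof of Theorem 4.2

Again take $\theta$ normalized. Let $\mathcal L_u$ be the training loss of $x\mapsto u^\top x$. Suppose first that $\|u\|\le2\Gamma$, and write $u=2s\Gamma z$ with $\|z\|=1$ and $s\in[0,1]$.

Choose $m-2$ orthonormal vectors orthogonal to $\hat v$ and $\hat Uz$. Note that $m-2\ge m/2$. Use each of these vectors as $a=b$ in (7), and denote the average over them by $\langle\cdot\rangle$.

Since $\phi(0)=0$, we have $\|\alpha_i\|\le\gamma\Pi$. Bessel's inequality and Lemma 4.1 give
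$$
\langle f_i'^2\rangle\le\frac{(2\Gamma\Pi)^2}{m-2}\le\frac{8\Gamma^2\Pi^2}{m},\qquad
\big|\langle b^\top J_ib\rangle-1\big|\le\frac{\|J_i-I\|_F}{\sqrt{m-2}}\le\frac{2\Pi}{\sqrt m}.
$$
By convexity, $\frac2n\sum_ir_i(u^\top x_i-f_i)\le\mathcal L_u-\mathcal L$. Also $\frac1n\sum_i|r_i|\le\sqrt{\mathcal L}$. Since the Hessian is positive semidefinite, averaging (8) yields
$$
0\le\frac{16\Gamma^2\Pi^2}{m}+\mathcal L_u-\mathcal L+\sqrt{\mathcal L}\Big(\frac{4\Pi\|u\|}{\sqrt m}+\frac{M\|u\|^2}{2\Gamma}\Big).
$$
Taking $u=0$ shows that $\mathcal L\le2$. For general $u$, use $\sqrt{\mathcal L}\le2$ and
$$\frac{8\Pi\|u\|}{\sqrt m}\le\frac{\|u\|^2}{\Gamma}+\frac{16\Gamma\Pi^2}{m}.$$
Since $\Gamma,M\ge1$, this gives the bound in (4) for $\|u\|\le2\Gamma$. If $\|u\|>2\Gamma$, the penalty in (4) already exceeds $2$. ∎

## B Training guarantees

### B.1 Proof of Lemma 5.1

Put $\rho_{t,k}=\|\theta_{t,k}\|$ and $e_{t,k}=\eta^2\|\nabla_k\mathcal L(\theta_t)\|^2$. By (2), the norm of weight vector $k$ increases along the gradient step, from $\rho_{t,k}$ to $(\rho_{t,k}^2+e_{t,k})^{1/2}$. Only the perturbations can decrease it.

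So all norms are at least $w$, both along the gradient steps and along the perturbation steps. In particular $e_{t,k}\le\eta^2\beta^2/w^2$. Taylor's formula and (2) give
$$
\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le\sum_k e_{t,k}\Big(-\frac1\eta+\frac{\beta}{2\rho_{t,k}^2}\Big)+\frac{\beta\|\xi_t\|}{w}.\tag{9}
$$

Call $(t,k)$ *short* if $\rho_{t,k}^2<\beta\eta$, and put $\bar\rho^2=\beta\eta+\eta^2\beta^2/w^2$. Fix $k$ and let $\nu_t=(\rho_{t,k}^2+e_{t,k})^{1/2}-\rho_{t,k}\ge0$. If $(t',k)$ is short, telescoping gives
$$\sum_{t\le t'}\nu_t\le(\rho_{t',k}^2+e_{t',k})^{1/2}-\rho_{0,k}+w\le\bar\rho .$$
For short pairs, $e_{t,k}\le2\bar\rho\,\nu_t$. Hence the sum of $e_{t,k}$ over all short pairs is at most $2N\bar\rho^2$.

The right side of (9) is therefore at most $-\sum_ke_{t,k}/(2\eta)$ plus a nonnegative error, and these errors sum to at most $N\beta\bar\rho^2/w^2+\beta$. Since $0\le\mathcal L\le\beta$, the losses converge and
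$$\sum_{t,k}e_{t,k}\le E_0:=2\eta\big(2\beta+N\beta\bar\rho^2/w^2\big).$$
We may take $E=2E_0+2\overline w(\theta_0)^2$. Since $\nu_t\le e_{t,k}/(2w)$, we may take $R=2\overline w(\theta_0)+E_0/(2w)$. ∎

### B.2 Proof of Theorem 5.1

**Convergence of the iterates.** The norms do not decrease, so no pair is short. Then (9) gives
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2.\tag{10}$$
By Lemma 5.1 there is a cluster point $\theta^*$ with nonzero weight vectors. The loss is analytic there. The Łojasiewicz inequality (see Absil et al., 2005) gives $c>0$, $\vartheta\in[\frac12,1)$ and a ball $\mathcal B$ around $\theta^*$ on which
$$|\mathcal L-\mathcal L(\theta^*)|^\vartheta\le c\|\nabla\mathcal L\| .$$

Put $\Delta_t=\mathcal L(\theta_t)-\mathcal L(\theta^*)$, which decreases to zero. Whenever $\theta_t\in\mathcal B$ and $\Delta_{t+1}\ge0$, concavity and (10) give
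$$
\|\theta_{t+1}-\theta_t\|\le\frac{2c}{1-\vartheta}\big(\Delta_t^{1-\vartheta}-\Delta_{t+1}^{1-\vartheta}\big).\tag{11}
$$
If $\Delta_t=0$, both sides vanish by (10).

Sum (11) starting from an iterate close enough to $\theta^*$. The rest of the sequence then stays in $\mathcal B$ and has finite length. So $\theta_t\to\theta^*$ and $\nabla\mathcal L(\theta^*)=0$. For large $t$ we also have $\Delta_{t+1}\le\Delta_t-\eta\Delta_t^2/(2c^2)$, so $\Delta_t=\mathcal O(1/t)$.

**Preimages of null sets.** Let $\Omega$ be the set of parameters with nonzero weight vectors. It is open and connected, because each weight vector has dimension at least two. By (2), the map $\Psi=\mathrm{id}-\eta\nabla\mathcal L$ sends $\Omega$ into itself.

The analytic function $\det D\Psi$ tends to $1$ as $\underline w(\theta)\to\infty$. It therefore vanishes only on a null set, and $\Psi$ is a local diffeomorphism elsewhere. Hence preimages of null sets under $\Psi$ are null.

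**Avoiding saddles.** Let $\theta^*$ be any critical point whose Hessian has a negative eigenvalue. The matrix $S=D\Psi(\theta^*)$ is symmetric. Let $V_+\ne\{0\}$ be the span of its eigenvectors with eigenvalue of modulus greater than one, and let $V_-=V_+^\perp$.

Choose $\mu>0$ such that $\|Sh\|\ge(1+5\mu)\|h\|$ on $V_+$. Choose a closed ball in $\Omega$ around $\theta^*$ on which $\|D\Psi-S\|\le\mu$.

Suppose two orbits remain in this ball, and their difference $h=h_++h_-$ satisfies $\|h_+\|\ge\|h_-\|$. The next difference $h'$ satisfies
$$\|h'_+\|\ge(1+3\mu)\|h_+\|,\qquad\|h'_-\|\le(1+2\mu)\|h_+\| .$$
The condition $\|h_+\|\ge\|h_-\|$ thus persists, and $h_+$ grows geometrically. Since the ball is bounded, $h=0$.

So the closed set of points whose orbits remain in the ball meets each translate of $V_+$ at most once. It is null by Fubini's theorem. The interiors of countably many such balls cover all critical points with a negative Hessian eigenvalue. Taking iterated preimages, we see that the initializations converging to any of these points form a null set.

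For all other admissible initializations, $\nabla^2\mathcal L(\theta^*)\succeq0$. Under Assumption 3, Theorem 4.1 then gives $\mathcal L(\theta^*)=0$. ∎

### B.3 Proof of Theorem 5.2

Write $\zeta_t=\zeta/(2(t+1)^2)$. Since $\sum_t\zeta_t\le\zeta\le w$, Lemma 5.1 holds for every realization of the noise. Below, $C_1,C_2,C_3$ depend only on the quantities listed in the theorem.

Fix $\lambda>0$ and an integer $\tau\ge1$. Put
$$H=\frac{8\beta}{w^3},\qquad\varrho=\min\Big\{\frac w2,\frac1{3\eta H\tau}\Big\}.$$
By (2), the Hessian is $H$-Lipschitz on the ball of radius $\varrho$ around any iterate. Let $\mathcal S_t$ be the event that $\theta_{t+1},\dots,\theta_{t+\tau+1}$ all lie within $\varrho$ of $\theta_t$.

**Negative curvature makes $\mathcal S_t$ unlikely.** Condition on the past up to $\theta_t$, and suppose $\lambda_{\min}(\nabla^2\mathcal L(\theta_t))\le-\lambda$. The symmetric matrix $S=I-\eta\nabla^2\mathcal L(\theta_t)$ has norm $\Lambda\ge1+\eta\lambda$. Let $e$ be a unit eigenvector whose eigenvalue has modulus $\Lambda$. This eigenvalue may be negative, which is why no bound on $\eta$ is needed.

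Fix all later perturbations. Consider two values of $\xi_t$ that differ by $h_0\in\mathbb Re$ and both lead to $\mathcal S_t$. Let $h_j$ be the difference of the two runs at time $t+1+j$. Then
$$h_{j+1}=(S+S_j)h_j,\qquad\|S_j\|\le\eta H\varrho\le\frac1{3\tau}.$$
Expanding the product gives
$$\|h_\tau-S^\tau h_0\|\le\Big(\big(\Lambda+\tfrac1{3\tau}\big)^\tau-\Lambda^\tau\Big)\|h_0\|\le\tfrac12\Lambda^\tau\|h_0\| .$$
Since $\|h_\tau\|\le2\varrho$, we get $\|h_0\|\le4\varrho\Lambda^{-\tau}$.

The values of $\xi_t$ that lead to $\mathcal S_t$ thus meet every line parallel to $e$ in a set of diameter at most $4\varrho\Lambda^{-\tau}$. The ratio of the volumes of the unit balls in $\mathbb R^{p-1}$ and $\mathbb R^p$ is at most $\sqrt p$. By Fubini's theorem, the conditional probability of $\mathcal S_t$ is at most
$$2w\sqrt p\,\zeta_t^{-1}(1+\eta\lambda)^{-\tau}.\tag{12}$$

**Some $\mathcal S_t$ must occur.** If $\mathcal S_t$ fails, the Cauchy–Schwarz inequality gives
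$$\sum_{j=t}^{t+\tau}\|\theta_{j+1}-\theta_j\|^2>\frac{\varrho^2}{\tau+1}.$$
Fix $t_0$. Put $K=\lfloor E(\tau+1)/\varrho^2\rfloor$, which is $\mathcal O(\tau^3)$, and $t_k=t_0+k(\tau+1)$. By Lemma 5.1, at least one of $\mathcal S_{t_0},\dots,\mathcal S_{t_K}$ occurs. A union bound with (12) gives
$$
\mathbb P\Big(\lambda_{\min}(\nabla^2\mathcal L(\theta_t))\le-\lambda\ \text{ for all }t\in[t_0,t_0+C_1\tau^4]\Big)\le\frac{C_2\tau^3(t_0+\tau^4)^2}{\zeta\,(1+\eta\lambda)^{\tau}}.\tag{13}
$$

**Conclusion.** Let $\tau\to\infty$ in (13), and take a union over $t_0$ and rational $\lambda>0$. Almost surely,
$$\limsup_{t\to\infty}\lambda_{\min}(\nabla^2\mathcal L(\theta_t))\ge0 .$$
The iterates lie in a compact subset of $\Omega$, so some cluster point $\theta^*$ has a positive semidefinite Hessian. The losses converge by Lemma 5.1, so their limit is $\mathcal L(\theta^*)$. Under Assumption 3 this limit is zero by Theorem 4.1.

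For the rate, (3) shows that $\mathcal L(\theta_t)>\epsilon$ implies $\lambda_{\min}(\nabla^2\mathcal L(\theta_t))\le-\sqrt\epsilon/R^2$. Apply (13) with
$$t_0=0,\qquad\lambda=\frac{\sqrt\epsilon}{R^2},\qquad\tau=\Big\lceil\frac{C_3}{\sqrt\epsilon}\log\frac{2}{\zeta\epsilon\delta}\Big\rceil .$$
By concavity, $\log(1+\eta\lambda)\ge\sqrt\epsilon\log(1+\eta/R^2)$. The right side of (13) is therefore at most $\delta$ once $C_3$ is large enough. The horizon $C_1\tau^4$ has the stated size. ∎

## C Proof of Proposition 4.1

Write $o$ for the output weights, so $o=v$ in case (a) and $o=G\hat v$ in case (b). In case (b), take $G$ larger than the norms of the two vectors $o$ constructed below. The hidden features do not depend on $G$. Each neuron of the last hidden layer has a feature vector $(a_1,a_2)$ on the two inputs, with both entries positive.

**Zero loss is attainable.** In case (a), take the first row of $\hat W^{(1)}$ to be $x_1$. In case (b), take $\hat U=e_1x_1^\top$. In all remaining hidden layers, take the first row to be $e_1$.

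Since $\phi$ is strictly increasing, the first neuron of the last layer has $a_1>a_2$. Give the second neuron the opposite row, so that it has $a_1<a_2$. These two feature vectors are independent, so some $o$ fits the labels.

**A bad local minimum.** The ratio $a_1/a_2$ attains its maximum over the compact set of normalized hidden weights. Let $a^*$ be a maximizing feature vector, and make all rows of the last hidden layer equal to the maximizing row. Put
$$o_j=\frac{y^\top a^*}{m\|a^*\|^2}>0\qquad\text{for all }j,$$
and call this parameter $\theta^*$.

Its prediction vector is the projection of $y=(1,0)$ onto $a^*$. The residual $h=y-f$ is orthogonal to $a^*$ and satisfies $h_1>0>h_2$. By maximality of the ratio, $h^\top a\le0$ for every possible feature vector $a$.

Hence every parameter with $o>0$ has $h^\top f\le0$, and so
$$\|y-f\|\ge\frac{h^\top(y-f)}{\|h\|}\ge\frac{h^\top y}{\|h\|}=\|h\| .$$
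Thus $\theta^*$ minimizes the loss on the open set $\{o>0\}$, and $\mathcal L(\theta^*)=\|h\|^2/2>0$.

**It traps GD.** Take a closed ball around $\theta^*$ inside $\{o>0\}$ on which the loss is analytic. Let $\eta$ be at most the reciprocal of the Lipschitz constant of the gradient on this ball.

Since $\nabla\mathcal L(\theta^*)=0$, there is a smaller ball $\mathcal B$ on which the Łojasiewicz inequality holds and from which one step stays in the first ball. Then (10) and (11) hold while the iterates are in $\mathcal B$. Summing (11) shows that every orbit starting close enough to $\theta^*$ remains in $\mathcal B$. ∎

## D Proof of Theorem 6.1

We peel the layers as in Neyshabur et al. (2015). For independent Rademacher signs $\varepsilon_i$, put
$$\mathcal R_l=\mathbb E\sup_\theta\Big\|\sum_i\varepsilon_i\alpha^{(l)}(x_i)\Big\| .$$
Then $\mathcal R_0\le\gamma\sqrt n$.

The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) states that $\mathbb E\sup_a|\sum_i\varepsilon_i\phi(a_i)|\le2\,\mathbb E\sup_a|\sum_i\varepsilon_ia_i|$ for any bounded set of vectors $a$ and any 1-Lipschitz $\phi$ with $\phi(0)=0$. Bounding the norm of a branch by $\sqrt m$ times its largest coordinate, we get
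$$\mathcal R_l\le(1+2g_l\sqrt m)\,\mathcal R_{l-1}\le(1+F_l)^2\mathcal R_{l-1}.$$
The networks (1) therefore have Rademacher complexity at most $G\mathcal R_L/n\le\Gamma\Pi^2/\sqrt n$.

The clipped square loss is 4-Lipschitz in $f$ and takes values in $[0,4]$. Clipping does not increase the training loss. The standard Rademacher bound (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7) shows that, with probability at least $1-\delta/2$, every $\theta$ satisfies
$$\mathcal L_{\mathcal D}(\bar f)\le\mathcal L(\theta)+\frac{8\Gamma\Pi^2}{\sqrt n}+4\sqrt{\frac{\log(2/\delta)}{2n}} .$$
By Hoeffding's inequality, with probability at least $1-\delta/2$,
$$\mathcal L_u\le\mathcal L_{\mathcal D}(u^\top x)+(1+\|u\|)^2\sqrt{\frac{\log(2/\delta)}{2n}} .$$
In both Theorem 5.1 and Theorem 5.2, $\mathcal L(\theta_t)$ converges to the loss at a point with positive semidefinite Hessian. Bounding this limit by (4) and combining it with the two displays proves the theorem. ∎
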